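# Stationary Randomization up to the Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy trained in a randomized simulator faces stationary ambiguity if the simulator has a stationary regime. Mueller, Akkari, Wood and Gonon (2026) obtain such a regime from Stenflo's theorem, which requires a uniform contraction and a uniform moment bound. Extensions of that theorem allow random contraction factors with a negative Lyapunov exponent. We give a necessary and sufficient condition that needs no moment assumption and remains valid at exponent zero: either the simulator escapes to infinity from every initial state, or it has a unique stationary solution, which is causal and ergodic. Our assumption on the contraction factors is the weakest under which this alternative holds for all simulators. As an application, we determine which stationary ergodic randomizations of the Heston model have a stationary regime. For the refresh latent model, the answer is an explicit integral test that does not depend on the refresh probability.

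## 1 Introduction

The parameters of a simulator are rarely known exactly. One way to expose a policy to this uncertainty is to replace the parameter $x$ of a base simulator $Y_t=F(x,Y_{t-1},W_t)$ by a latent stationary process $X$, independent of the i.i.d. noise $W$:

$$Y_t=F(X_t,Y_{t-1},W_t),\qquad t\in\mathbb Z. \tag{1}$$

Mueller et al. (2026) argue that the resulting filter $\pi_t=\mathbb P(X_t\in\cdot\mid Y_{\le t})$ should be a stationary process, and call this property *stationary ambiguity*. It holds whenever $(X,Y)$ is stationary. The question is therefore when (1) has a stationary solution.

Their Proposition 3, based on Stenflo (2001), gives a sufficient condition. For some complete separable metric $d$, point $y_*$ and constant $c<1$, it requires

$$\mathbb E\,d\big(F(x,y,W_0),F(x,y',W_0)\big)\le c\,d(y,y'),\qquad \sup_x\mathbb E\,d\big(y_*,F(x,y_*,W_0)\big)<\infty. \tag{2}$$

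This excludes expanding regimes, saturating mean reversion, and many unbounded randomization distributions. Debaly and Truquet (2021) allow a factor $c(x)$ with $\mathbb E\log c(X_0)<0$, under a logarithmic moment condition. Figliaggi et al. (2026) relax the moment condition for pathwise Lipschitz maps, again with a negative exponent. We show that neither a negative exponent nor a moment condition is needed for the following alternative.

> **Escape or stationarity.** If one run of the simulator spends a positive fraction of time in one bounded set, then (1) has a unique stationary solution, and its filter is stationary and ergodic.

We make three contributions.

1. We prove this alternative on any complete separable metric space. It covers the critical case $\mathbb E\log c(X_0)=0$, unless $\log c$ is a coboundary. It also covers strictly nonexpansive simulators with $c=1$. We show that our condition on $c$ cannot be weakened (Section 2).
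2. We give three tests that rule out escape. They recover the existence statements under (2) and under the logarithmic conditions, and they apply at exponent zero (Section 3).
3. We characterize the stationary randomizations of the Heston model over its whole parameter space, where Mueller et al. treat compact parameter sets (Section 4).

All proofs are in Appendix A.

## 2 Stationary randomization without uniform contraction

### 2.1 Setup

Let $X$ be a stationary ergodic process in a Polish space $\mathcal X$. Let $W$ be i.i.d. and independent of $X$, let $(\mathcal Y,d)$ be complete and separable, and let $F$ be measurable. We realize $(X,W)$ on its path space and write $\tau$ for the left shift. The pair $(X,W)$ is ergodic, being the product of an ergodic and a mixing process.

Fix $y_*\in\mathcal Y$ and write

$$|y|=d(y_*,y),\quad C_R=\{y:|y|\le R\},\quad \Phi_t=F(X_t,\cdot,W_t),\quad \Phi_{1:n}=\Phi_n\circ\dots\circ\Phi_1.$$

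Throughout, the base simulator is *Lipschitz in mean*: for some measurable $c:\mathcal X\to(0,\infty)$,

$$\mathbb E\,d\big(F(x,y,W_0),F(x,y',W_0)\big)\le c(x)\,d(y,y')\qquad\text{for all }x,y,y'. \tag{3}$$

Let $c_n:\mathcal X^{\mathbb Z}\to(0,\infty)$ be measurable functions such that, for every parameter path and all $y,y'$,

$$\mathbb E\big[d(\Phi_{1:n}y,\Phi_{1:n}y')\mid X\big]\le c_n(X)\,d(y,y'). \tag{4}$$

We set $c_0=1$. The *product factors* $c_n=c(X_1)\cdots c(X_n)$ always satisfy (4), but smaller factors may be used when they are available.

**Solutions.** A *stationary solution* is a process $Y$, possibly on an enlarged probability space, such that (1) holds, $(X,W,Y)$ is stationary, and $W_{>t}$ is independent of $(X,W_{\le t},Y_{\le t})$. It is *causal* if $Y_t$ is a fixed measurable function of $(X_{\le t},W_{\le t})$. If $X$ is Markov and $Y$ is causal, then $(X,Y)$ is Markov.

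**Escape.** An *initial state* is a $\mathcal Y$-valued measurable function $U$ of $(X_{\le0},W_{\le0})$, for instance a constant. Put $Y_n^U=\Phi_{1:n}(U)$. We say that $U$ *escapes* if, for every $R$,

$$\lim_{N\to\infty}\ \sup_{k\ge0}\ \frac1N\sum_{n=k}^{k+N-1}\mathbb P(Y_n^U\in C_R)=0.$$

### 2.2 Escape or stationarity

We replace the requirement $c<1$ by either of two conditions.

**(A)** There is no measurable $h:\mathcal X^{\mathbb Z}\to(0,\infty)$ such that $h(\tau^nX)\le c_n(X)\,h(X)$ almost surely for all $n\ge1$.

**(B)** Inequality (3) holds with $c\equiv1$, and for every $R>0$ there is almost surely an $n$ such that

$$c_{n,R}(X):=\sup_{y,y'\in C_R,\ d(y,y')\ge1/R}\frac{\mathbb E[d(\Phi_{1:n}y,\Phi_{1:n}y')\mid X]}{d(y,y')}<1.$$

Empty suprema are zero, and under (B) we take $c_n\equiv1$. Condition (A) says that the factors $c_n$ cannot sustain a positive stationary distance. It involves no integrability, and it allows $c_n$ to be unbounded in probability.

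Condition (B) holds if closed balls are compact, $c\equiv1$, and (3) is strict for all $y\ne y'$ whenever $x$ lies in some set of positive probability. Indeed, when $X_n$ lies in that set, the ratio above is less than one, and it is continuous in $(y,y')$.

The following is our main result.

**Proposition 1 (Escape or stationarity).** *Assume (A) or (B). Then exactly one of the following holds.*

- **(I)** *Every initial state escapes.*
- **(II)** *There is a causal stationary solution $Y$, every stationary solution equals $Y$ almost surely, and $(X,Y,\pi)$ is stationary and ergodic.*

*If $c_n\to0$ in probability, or if (B) holds, then in case (I) there is no stationary solution, and in case (II) $d(Y_n^U,Y_n)\to0$ in probability for every initial state $U$.*

*If $c_n\to0$ in probability, then in case (I) $|Y_n^U|\to\infty$ in probability for every $U$.*

Bounded sets need not be compact here. Also, failure of (I) only says that some probability mass stays bounded. It is part of the conclusion that this forces a stationary regime of full mass.

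### 2.3 How much contraction is needed?

In the usual settings, (A) has an explicit form. We call $\log c$ a *coboundary* if $\log c(X_1)=H(\tau X)-H(X)$ almost surely for some measurable real function $H$.

In the *refresh latent model* (RLM) of Mueller et al., $X_t$ is redrawn from a distribution $\nu$ with probability $\alpha\in(0,1]$ and otherwise equals $X_{t-1}$.

**Proposition 2 (Explicit forms of condition (A)).**

- **(a)** *If $c_n\to0$ in probability, then (A) holds.*
- **(b)** *Suppose $\mathbb E\log^+c(X_0)<\infty$. The product factors satisfy (A) if and only if $\mathbb E\log c(X_0)\le0$ and $\log c$ is not a coboundary.*
- **(c)** *In the RLM, $\log c$ is a coboundary if and only if $c=1$ $\nu$-almost everywhere.*

No weaker assumption on the function $c$ alone gives Proposition 1.

**Proposition 3 (Sharpness).** *Let $c:\mathcal X\to(0,\infty)$ be any measurable function whose product factors violate (A). Then some base simulator satisfies (3), fixes $y_*$, and has two different stationary solutions. For this simulator, neither (I) nor (II) holds.*

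*If $\mathbb E\log^+c(X_0)<\infty$ and $\mathbb E\log c(X_0)>0$, one can take $\mathcal Y=[0,1]$ and both solutions causal.*

## 3 A recipe for ruling out escape

To apply Proposition 1, it remains to exhibit one initial state that does not escape. Define the displacement and the asymptotic slope by

$$B_t=|\Phi_t(y_*)|,\qquad c_\infty(x)=\lim_{R\to\infty}\ \sup_{|y|>R}\frac{\mathbb E\,d(F(x,y,W_0),F(x,y_*,W_0))}{|y|}\le c(x).$$

**Proposition 4 (Three tests).** *Under (A) or (B), each of the following implies (II).*

- **(a)** *Almost surely, $\sum_{k\ge0}c_k(\tau^{-k}X)\,B_{-k}<\infty$.*
- **(b)** *There are a radius $R$ and measurable functions $\ell:\mathcal Y\to[0,\infty)$, $a:\mathcal X\to\mathbb R$ and $b:\mathcal X\to[0,\infty)$ such that $a(X_0)$ and $b(X_0)$ are integrable, $\mathbb E\,a(X_0)<0$, and, for almost every $x$ and all $y$,*
$$\mathbb E\,\ell(F(x,y,W_0))\le\ell(y)+a(x)+b(x)\mathbf 1_{C_R}(y).$$
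- **(c)** *$\mathbb E\log^+c(X_0)<\infty$, $\mathbb E\log^+B_0<\infty$, and $\mathbb E\log c_\infty(X_0)<0$.*

*Under (a), a causal stationary solution exists even without (A), (B), or ergodicity of $X$.*

Under (2), the series in (a) has finite mean. We therefore recover Proposition 3 of Mueller et al., including its non-ergodic case. The series also converges under the conditions of Debaly and Truquet (2021, Theorem 3), and under those of Elton (1990) once the noise is counted as part of the parameter.

For product factors, (a) is the best existence test based on $(c,B)$ alone. Any stationary solution of $Y_t=c(X_t)Y_{t-1}+B_t$ on $[0,\infty)$ dominates the series. Tests (b) and (c) use more information and apply at exponent zero.

**Example (Critical refresh randomization).** Consider the RLM with $\log c$ integrable, $\int\log c\,d\nu=0$, and $c$ not almost everywhere equal to one. Proposition 2 gives (A). Suppose that $\mathbb E\log^+B_0<\infty$ and that $c_\infty<c$ on a set of positive $\nu$-measure. Then test (c) gives stationary ambiguity for every $\alpha\in(0,1]$.

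For instance, take $F(x,y,w)=xg(y)+w$ with $x>0$, where $g$ is 1-Lipschitz and $\limsup_{|y|\to\infty}|g(y)/y|<1$. It suffices that $\log X_0$ is centered and nondegenerate and that $\mathbb E\log^+|W_0|<\infty$.

**Example (Saturating mean reversion).** Let $F(x,y,w)=y-\lambda\tanh y+\sigma w$, with $x=(\lambda,\sigma)\in(0,2]\times(0,\infty)$ and centered integrable noise. Condition (B) holds. For $|y|>R\ge2$,

$$\mathbb E|F(x,y,W_0)|-|y|\le-\lambda\tanh R+2\,\mathbb E(\sigma|W_0|-R+2)^+.$$

For all $y$, the left side is at most $2+\sigma\mathbb E|W_0|$. Test (b) with large $R$ therefore applies to every stationary ergodic randomization with $\mathbb E\sigma_0<\infty$.

## 4 A case study on the randomized Heston model

In the model of Heston (1993), the variance follows

$$dV=\kappa(\bar v-V)\,dt+\xi\sqrt V\,dB.$$

We sample with step $\Delta>0$ and let $Y_t$ consist of the log-return and the variance. The parameter $x=(\kappa,\bar v,\xi,\rho)$ may take any value in $(0,\infty)^3\times[-1,1]$. Put

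$$K=\kappa\Delta,\qquad s=\frac{\xi^2(1-e^{-K})}{2\kappa},\qquad\gamma=\frac{2\kappa\bar v}{\xi^2},$$

and write $(K_t,s_t,\gamma_t)$ for their values at $X_t$. Define

$$L_0=0,\qquad e^{L_{k+1}}=e^{K_{-k}}\big(e^{L_k}+s_{-k}\big),\qquad S=\sum_{k\ge0}\gamma_{-k}\log\big(1+s_{-k}e^{-L_k}\big). \tag{5}$$

Given $X_0$, let $\Gamma$ be gamma distributed with shape $\gamma_0$ and scale $s_0$. This is the law of the variance one step after starting from zero. Finally, set

$$m(u)=\mathbb E\Big[1\wedge\frac{K_0}{u}\Big],\qquad q(z)=\mathbb P(\log^+s_0\ge z),\qquad\Theta(z)=\sup_{u\ge1}\frac1{m(u)+q(z-u)}. \tag{6}$$

Both $\Theta$ and the law of $\Gamma$ depend only on the law of $X_0$.

**Proposition 5 (Stationary randomizations of the Heston model).**

- **(a)** *For every stationary ergodic $X$, one of two cases occurs. Either $S<\infty$ almost surely and (II) holds, or $S=\infty$ almost surely, no stationary solution exists, and the variance tends to infinity in probability from every deterministic start. The first case occurs whenever $\mathbb E\log^+\bar v_0<\infty$.*
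- **(b)** *In the RLM with any $\nu$ and any $\alpha\in(0,1]$, a stationary solution exists if and only if*
$$\mathbb E\,\Theta(\log\Gamma)<\infty. \tag{7}$$

In the stationary case, the parameter, variance and return are jointly stationary and ergodic. The filter of $(X_t,V_t)$ given returns alone is therefore stationary and ergodic as well.

**Example (Volatility of volatility can restore stationarity).** In the RLM, fix $\kappa$ and let $\bar v$ and $\xi$ be independent under $\nu$. Suppose that, for some $p,r>0$,

$$\nu(\log\bar v>z)\asymp z^{-p},\qquad\nu(\log\xi>z)\asymp z^{-r}\qquad(z\to\infty).$$

Then (7) holds if and only if $p>\min(1,r)$; see Appendix A.5. For $r<p\le1$, the simulator is stationary although $\mathbb E\log^+B_0=\infty$. Intuitively, a very large draw of $\xi$ sends the variance close to zero with high probability, which erases earlier large draws of $\bar v$.

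## 5 Related work

**Negative exponent.** Brandt (1986), Elton (1990), Stenflo (2001), and Debaly and Truquet (2021) construct stationary solutions as limits of backward iterates. Test (a) uses the same construction. Figliaggi et al. (2026) generalize Elton's displacement condition for Lipschitz maps with a negative maximal Lyapunov exponent. Proposition 1 requires neither a negative exponent, pathwise Lipschitz maps, nor convergence of the backward iterates.

Goldie and Maller (2000) prove a convergence–divergence alternative, with an integral test, for i.i.d. scalar affine maps. Doukhan et al. (2023) treat observation-driven models that need not satisfy (3). Our results do not contain theirs.

**Critical and nonexpansive systems.** The idea that two runs may approach each other only while they are in a bounded set is due to Babillot et al. (1997). Benda, and Peigné and Woess (2010), developed it for i.i.d. maps on spaces with compact balls, including log-centered Lipschitz constants. Lemma 1 below is an averaged version for general stationary environments and state spaces.

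Babaei et al. (2018) obtain random fixed points of strictly nonexpansive maps. The link between tightness and coboundaries behind (A) goes back to Schmidt (1977). We also use Krylov–Bogolyubov averaging, and test (b) is a version of Foster's drift argument.

**Regime-switching variance models.** Hou and Shao (2017) give stationarity criteria for Cox–Ingersoll–Ross processes with Markov regime switching. For the Heston model, we use the metric and coupling estimates of Mueller et al. (2026). Backward composition of Laplace transforms is standard for branching processes in random environments, and one step of our proof follows Khas'minskii's lemma.

## 6 Conclusion

For simulators that are Lipschitz in mean, stationary randomization reduces to ruling out escape. This remains true at the critical exponent, and condition (A) is the exact requirement on the contraction factors. For the Heston model, the reduction gives a complete classification. Our results concern the stationary regime itself, and they give no rate for its approximation by a finite warm-up.

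## References

- E. Babaei, I. V. Evstigneev, S. A. Pirogov (2018). Stochastic fixed points and nonlinear Perron–Frobenius theorem. *Proc. Amer. Math. Soc.* 146.
- M. Babillot, P. Bougerol, L. Elie (1997). The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. *Ann. Probab.* 25.
- A. Brandt (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. Appl. Probab.* 18.
- J. C. Cox, J. E. Ingersoll, S. A. Ross (1985). A theory of the term structure of interest rates. *Econometrica* 53.
- Z. M. Debaly, L. Truquet (2021). Iterations of dependent random maps and exogeneity in nonlinear dynamics. *Econometric Theory* 37. arXiv:1908.00845.
- P. Doukhan, M. H. Neumann, L. Truquet (2023). Stationarity and ergodic properties for some observation-driven models in random environments. *Ann. Appl. Probab.* 33. arXiv:2007.07623.
- J. H. Elton (1990). A multiplicative ergodic theorem for Lipschitz maps. *Stochastic Process. Appl.* 34.
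- B. Figliaggi, E. Matias, T. Pereira (2026). Stationary random iterations of Lipschitz maps: a generalized displacement condition for the existence of invariant structures. arXiv:2610.33829.
- C. M. Goldie, R. A. Maller (2000). Stability of perpetuities. *Ann. Probab.* 28.
- S. L. Heston (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Rev. Financ. Stud.* 6.
- T. Hou, J. Shao (2017). Heavy tail and light tail of Cox–Ingersoll–Ross processes with regime-switching. arXiv:1709.01691.
- K. J. Mueller, A. Akkari, B. Wood, L. Gonon (2026). Robust control under stationary ambiguity. arXiv:2608.04832.
- M. Peigné, W. Woess (2010). Stochastic dynamical systems with weak contractivity properties, with a chapter featuring results of M. Benda. arXiv:1005.2265.
- K. Schmidt (1977). *Cocycles on Ergodic Transformation Groups.* Macmillan.
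- Ö. Stenflo (2001). Markov chains in random environments and random iterated function systems. *Trans. Amer. Math. Soc.* 353.

## Appendix A: Proofs

Write $\bar d=1\wedge d$ and $\psi(y)=1/(1+|y|)$. Let $\varphi(u)=u/(1+u)$, with $\varphi(\infty)=1$.

If $(X,U,U')$ is independent of $W_{\ge1}$, then (4) and Jensen's inequality give, for every nondecreasing concave $f\ge0$,

$$\mathbb E\big[f\big(d(\Phi_{1:n}U,\Phi_{1:n}U')\big)\mid X,U,U'\big]\le f\big(c_n(X)\,d(U,U')\big). \tag{8}$$

In particular, uniformly over such $U$,

$$\mathbb P(U\in C_R,\ \Phi_1U\notin C_{R'})\le\mathbb P\Big(B_1>\frac{R'}2\Big)+\mathbb E\Big[1\wedge\frac{2Rc(X_1)}{R'}\Big]\xrightarrow[R'\to\infty]{}0. \tag{9}$$

### A.1 Synchronization on bounded sets

**Lemma 1.** *Assume (A) or (B). Let $U_j,U_j'$ be random states such that $(X,U_j,U_j')$ is independent of $W_{\ge1}$. Suppose that, for each fixed $n$, the total variation distance between the laws of*

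$$(X,U_j,U_j')\qquad\text{and}\qquad(\tau^nX,\Phi_{1:n}U_j,\Phi_{1:n}U_j')$$

*tends to zero as $j\to\infty$. Then $\mathbb E[\psi(U_j)\psi(U_j')\,\bar d(U_j,U_j')]\to0$.*

*Proof.* Put $D_j=d(U_j,U_j')$ and $D_{j,n}=d(\Phi_{1:n}U_j,\Phi_{1:n}U_j')$.

*Case (A).* The laws of $(X,D_j)$ are tight on $\mathcal X^{\mathbb Z}\times[0,\infty]$. Consider any subsequence converging in law, with limit $(X,D)$. Along it,

$$\mathbb E[g(X)f(D_j)]\to\mathbb E[g(X)f(D)]$$

for all continuous $f$ and bounded measurable $g$. Indeed, the first marginal is fixed, so we may approximate $g$ in $L^1$ by bounded continuous functions.

Using a regular conditional law, define $G(X,r)=\mathbb E[\varphi(D/r)\mid X]$ for $r>0$. Fix $n$ and rationals $r,r'>0$. For bounded measurable $g\ge0$ vanishing outside $\{c_nr\le r'\}$, (8) gives

$$\mathbb E[g(X)\varphi(D_{j,n}/r')]\le\mathbb E[g(X)\varphi(D_j/r)].$$

By assumption, the left side equals $\mathbb E[g(\tau^{-n}X)\varphi(D_j/r')]+o(1)$. Passing to the limit and using stationarity gives

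$$\mathbb E[g(X)G(\tau^nX,r')]\le\mathbb E[g(X)G(X,r)].$$

Since $g$ is arbitrary and $G$ is continuous in $r$, almost surely

$$G(\tau^nX,c_n(X)r)\le G(X,r)\qquad\text{for all }n\ge1,\ r>0. \tag{10}$$

Let $p_+=\mathbb P(D>0\mid X)$ and $p_\infty=\mathbb P(D=\infty\mid X)$. Letting $r\to0$ and $r\to\infty$ in (10) shows that neither increases under $\tau$. By stationarity and ergodicity, both are constant.

Suppose $p_\infty<p_+$. Then $G(X,\cdot)$ decreases strictly and continuously from $p_+$ to $p_\infty$. Let $h(X)\in(0,\infty)$ be the unique solution of

$$G(X,h(X))=\tfrac12(p_++p_\infty).$$

Taking $r=h(X)$ in (10) yields $h(\tau^nX)\le c_n(X)h(X)$, which contradicts (A).

Thus every subsequential limit $D$ takes values in $\{0,\infty\}$. The function $\chi(u)=(1\wedge u)/(1+u)$ is continuous on $[0,\infty]$ and vanishes at both ends, so $\mathbb E\chi(D_j)\to0$. The claim follows because $\psi(U_j)\psi(U_j')\le1/(1+D_j)$.

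*Case (B).* Let $E_j=\{U_j,U_j'\in C_R,\ D_j\ge1/R\}$. On $E_j$ we have $D_j\le2R$. Jensen's inequality gives

$$\mathbb E\varphi(D_j)-\mathbb E\varphi(D_{j,n})\ge\mathbb E\big[\mathbf 1_{E_j}\big(\varphi(D_j)-\varphi(c_{n,R}D_j)\big)\big]\ge\frac{\mathbb E[\mathbf 1_{E_j}(1-c_{n,R})]}{R(1+2R)^2}.$$

The left side tends to zero, so $\limsup_j\mathbb P(E_j)\le\mathbb P(c_{n,R}=1)$. Since $c_{n,R}$ is nonincreasing in $n$, (B) gives $\mathbb P(E_j)\to0$. The expectation in the lemma is at most $\mathbb P(E_j)+1/R$, and $R$ is arbitrary. ∎

### A.2 Proof of Proposition 1

In case (II), the initial state $Y_0$ does not escape, so the two cases exclude each other. Suppose that some initial state $U$ does not escape. We prove (II).

Let $\mathcal F_0=\sigma(X_{\le0},W_{\le0})$ and $Z_n=Y_n^U\circ\tau^{-n}$. The $Z_n$ are $\mathcal F_0$-measurable, and

$$\Phi_{1:k}(Z_n)=Z_{n+k}\circ\tau^k. \tag{11}$$

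**Step 1: averaging.** Since $U$ does not escape, there are uniform distributions $p_j$ on intervals of $\mathbb N_0$, with lengths tending to infinity, for which

$$w_j=\sum_np_j(n)\psi(Z_n)\qquad\text{satisfies}\qquad\inf_j\mathbb E w_j>0.$$

With $p_j(-1)=0$, they satisfy

$$\sum_{n\ge0}|p_j(n)-p_j(n-1)|\to0. \tag{12}$$

A subsequence of $(w_j)$ converges weakly in $L^2$ to some $w\ge0$ with $\mathbb Ew>0$. By Mazur's lemma, we may replace each $p_j$ by a finite convex combination of $\{p_i:i\ge j\}$ and pass to a subsequence so that $w_j\to w$ almost surely. This preserves (12).

Let $N\sim p_j$ and $N'\sim p_k$ be independent of each other and of $(X,W)$. By (11) and (12), the pairs $(Z_N,Z_{N'})$ satisfy the assumptions of Lemma 1 along any sequence with $j,k\to\infty$. Hence

$$e_{j,k}:=\mathbb E\sum_{n,n'}p_j(n)p_k(n')\,\psi(Z_n)\psi(Z_{n'})\,\bar d(Z_n,Z_{n'})\longrightarrow0.$$

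Pass to a subsequence with $\sum_je_{j,j+1}<\infty$.

**Step 2: a limit point.** Define random probability measures

$$\mu_j=w_j^{-1}\sum_np_j(n)\psi(Z_n)\delta_{Z_n}.$$

Almost surely on $A=\{w>0\}$, we have $\sum_j\iint\bar d\,d\mu_j\,d\mu_{j+1}<\infty$. Thus $(\mu_j)$ is Cauchy for the Kantorovich metric of $\bar d$. This metric is complete and metrizes weak convergence. The limit $\mu$ satisfies $\iint\bar d\,d\mu\,d\mu=0$, so $\mu=\delta_\zeta$ for some point $\zeta$. Set $\zeta=y_*$ elsewhere. Then $\zeta$ has an $\mathcal F_0$-measurable version.

Let $N_j\sim p_j$ be independent of $(X,W)$, and put $U_j=Z_{N_j}$. Bounded convergence gives

$$\mathbb E[\psi(U_j)\,\bar d(U_j,\zeta)]\to0,\qquad\mathbb E[\psi(U_j)\mathbf 1_{A^c}]\to0. \tag{13}$$

**Step 3: the limit solves the recursion.** Put $U_j^+=\Phi_1(U_j)=Z_{N_j+1}\circ\tau$. By (12), we may replace $N_j$ by $N_j+1$ in (13). Composing with $\tau$ gives

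$$\mathbb E[\psi(U_j^+)\,\bar d(U_j^+,\zeta\circ\tau)]\to0,\qquad\mathbb E[\psi(U_j^+)\,(\mathbf 1_{A^c}\circ\tau)]\to0. \tag{14}$$

For any random variable $\eta\in[0,1]$,

$$\mathbb E[\psi(U_j)\eta]\le\frac1{1+R}+\mathbb P(U_j\in C_R,\ U_j^+\notin C_{R'})+(1+R')\,\mathbb E[\psi(U_j^+)\eta].$$

By (9), both limits in (14) therefore also hold with the weight $\psi(U_j)$ in place of $\psi(U_j^+)$.

The second limit gives $\mathbb E[w\,(\mathbf 1_{A^c}\circ\tau)]=0$, that is, $A\subset\tau^{-1}A$ almost surely. Since $\mathbb P(A)>0$, ergodicity gives $\mathbb P(A)=1$.

Next, (3) and Jensen's inequality give, for every $M\ge1$,

$$\mathbb E[\psi(U_j)\,\bar d(U_j^+,\Phi_1\zeta)]\le\mathbb P(c(X_1)>M)+M\,\mathbb E[\psi(U_j)\,\bar d(U_j,\zeta)].$$

By (13), the left side tends to zero. Together with the reweighted first limit in (14) and the triangle inequality, this yields

$$\mathbb E[w\,\bar d(\Phi_1\zeta,\zeta\circ\tau)]=0.$$

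Since $w>0$ almost surely, $Y_t=\zeta\circ\tau^t$ is a causal stationary solution.

**Step 4: uniqueness and the filter.** Let $Y'$ be any stationary solution. Then $(X,Y,Y')$ is stationary, so Lemma 1 applies to the constant sequence $(Y_0,Y_0')$. Hence $Y_0=Y_0'$ almost surely, and so $Y=Y'$.

By shift invariance, $\pi_0\circ\tau^t$ is a version of $\pi_t$. Thus $(X,Y,\pi)$ is a factor of the ergodic process $(X,W)$. This proves (II).

**Step 5: the additional claims.** Suppose that $c_n\to0$ in probability or that (B) holds. For any stationary solution $Y'$ and initial state $U$, (8) shows that $d(Y_n^U,Y_n')$ is bounded in probability. So is $|Y_n^U|$, and hence (I) fails.

In case (II), if $c_n\to0$ in probability, then

$$\mathbb E\,\bar d(Y_n^U,Y_n)\le\mathbb E[1\wedge c_n\,d(U,Y_0)]\to0.$$

Under (B), the left side is nonincreasing in $n$. Apply Lemma 1 to $(Z_{N_j},Y_0)$ with $N_j$ uniform on $\{0,\dots,j\}$. Both states are bounded in probability, so the weights can be dropped. The Cesàro means of $\mathbb E\,\bar d(Y_n^U,Y_n)$ therefore tend to zero, and so does the sequence.

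Finally, suppose that $c_n\to0$ in probability and that $\mathbb P(Z_{n_j}\in C_R)\ge\varepsilon>0$ along some $n_j\to\infty$. For each fixed $k$, (8) and (11) give

$$\mathbb E\,\bar d(Z_{n+k},Z_n)\le\mathbb E[1\wedge c_n\,d(Z_k,Z_0)]\xrightarrow[n\to\infty]{}0.$$

If $k_j\to\infty$ slowly enough, then $\mathbb P(Z_n\in C_{R+1})\ge\varepsilon/2$ for all $n_j\le n\le n_j+k_j$. Hence $U$ does not escape. ∎

### A.3 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* (a) If $h$ violates (A), then $h(\tau^nX)\to0$ in probability. This is impossible, since $h(\tau^nX)$ has the law of $h(X)>0$.

(b) Suppose that $h$ violates (A), and put $g=\log h(\tau X)-\log h(X)$. Then $g\le\log c(X_1)$, so $g^+$ is integrable and the ergodic averages of $g$ converge to $\mathbb Eg\in[-\infty,\infty)$. These averages telescope and tend to zero in probability, so $\mathbb Eg=0$. Hence $\mathbb E\log c(X_0)\ge0$, and equality forces $\log c(X_1)=g$.

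Conversely, if $\log c$ is a coboundary, then $h=e^H$ violates (A). If $\mathbb E\log c(X_0)>0$, then

$$h(X)=\inf_{k\ge0}\ \prod_{i=0}^{k-1}c(X_{-i}) \tag{15}$$

is positive by the ergodic theorem. It satisfies $h(\tau X)=1\wedge c(X_1)h(X)$ and therefore violates (A).

(c) If $\log c$ is a coboundary, the sums $\sum_{t=1}^n\log c(X_t)$ are tight. Given the refresh times, each is a sum of independent terms $n_i\log c(x_i)$, with $n_i\ge1$ and $x_i\sim\nu$. The number of terms tends to infinity almost surely.

If $\log c$ is nondegenerate under $\nu$, the Kolmogorov–Rogozin concentration inequality shows that the probability of any bounded interval tends to zero. Thus $\log c$ is constant, and tightness forces the constant to be zero. The converse is immediate. ∎

*Proof of Proposition 3.* Let $h$ violate (A). Let $\mathcal Y$ be the separable Banach space of convergent real sequences $y=(y_0,y_1,\dots)$ with the supremum norm, and put

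$$F(x,y,w)=c(x)\,(y_1,y_2,\dots).$$

Then (3) holds, and $y_*=0$ is a stationary solution.

The sequence $\zeta=\big(h(\tau^kX)/c_k(X)\big)_{k\ge0}$ is positive and nonincreasing, so it lies in $\mathcal Y$. Since $c_{k+1}(X)=c(X_1)c_k(\tau X)$, we have $\zeta\circ\tau=\Phi_1(\zeta)$. This gives a second stationary solution, which need not be causal.

For the last claim, take $F(x,y,w)=1\wedge c(x)y$ on $[0,1]$. Both $0$ and $h(\tau^tX)$, with $h$ from (15), are causal stationary solutions. ∎

### A.4 Proof of Proposition 4

(a) Define $Z_k$ as in Appendix A.2, with $U=y_*$. By (8),

$$\mathbb E[\bar d(Z_k,Z_{k+1})\mid X]\le\mathbb E[1\wedge c_k(\tau^{-k}X)B_{-k}\mid X].$$

Given $X$, the terms of the series in (a) are independent and nonnegative. By the three-series theorem, the right side is almost surely summable. Hence $Z_k$ converges almost surely to some $\zeta$.

By (3), $\Phi_1Z_k\to\Phi_1\zeta$ in probability, and (11) gives $\Phi_1\zeta=\zeta\circ\tau$. This yields a causal stationary solution without using ergodicity, (A) or (B). In particular, (I) fails.

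(b) Choose $M>0$ with $\mathbb E(b(X_0)-M)^+\le-\frac12\mathbb E\,a(X_0)$. Summing the drift inequality gives

$$0\le\mathbb E\,\ell(Y_n^{y_*})\le\ell(y_*)+\frac n2\,\mathbb E\,a(X_0)+M\sum_{t=0}^{n-1}\mathbb P(Y_t^{y_*}\in C_R).$$

Thus $y_*$ does not escape.

(c) Take $\ell(y)=\log(1+|y|)$. For fixed $x,y$, put $B=|F(x,y_*,W_0)|$ and $D=d(F(x,y,W_0),F(x,y_*,W_0))$. For every $\varepsilon>0$,

$$\frac{1+B+D}{1+|y|}\le\Big(\varepsilon+\frac D{1+|y|}\Big)\Big(1+\frac{1+B}{\varepsilon(1+|y|)}\Big).$$

Let $c^{(R)}(x)$ be the supremum in the definition of $c_\infty(x)$. By Jensen's inequality, for $|y|>R$ the expected increment of $\ell$ is at most

$$a(x)=\log\big(\varepsilon+c^{(R)}(x)\big)+\mathbb E\log\Big(1+\frac{1+B}{\varepsilon(1+R)}\Big).$$

For all $y$, it is at most $\log(\varepsilon+c(x))+\mathbb E\log(1+(1+B)/\varepsilon)$, which is integrable in $x$.

Choose $\varepsilon$ with $\mathbb E\log(\varepsilon+c_\infty(X_0))<0$. By dominated convergence, $\mathbb E\,a(X_0)<0$ for large $R$, and (b) applies. ∎

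### A.5 Randomized Heston model

*Proof of Proposition 5(a).* Let $F$ be a jointly measurable version of the one-step update, and take $y_*=(0,0)$. Consider two copies with the same parameter and noise whose initial variances differ by $\delta$. Mueller et al. (2026, Appendix C.3) show that their variances $V,V'$ and log-returns $\mathsf r,\mathsf r'$ after one step satisfy

$$\mathbb E|V-V'|\le e^{-K}\delta,\qquad\mathbb E\sqrt{|V-V'|}\le e^{-K/2}\sqrt\delta,\qquad\mathbb E|\mathsf r-\mathsf r'|\le\tfrac12\Delta\delta+2\sqrt{\Delta\delta}.$$

In their complete separable metric $\beta|\mathsf r-\mathsf r'|+|v-v'|+\sqrt{|v-v'|}$, condition (3) therefore holds with

$$c(x)=e^{-K/2}+\beta\big(\Delta/2+2\sqrt\Delta\big).$$

By monotone convergence, $\mathbb E\log c(X_0)<0$ for small $\beta>0$. The product factors then tend to zero, and all parts of Proposition 1 apply.

The transition law of Cox et al. (1985) has Laplace transform

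$$\mathbb E[e^{-\lambda V_\Delta}\mid V_0=v]=(1+\lambda s)^{-\gamma}\exp\Big(-\frac{\lambda e^{-K}v}{1+\lambda s}\Big). \tag{16}$$

Let $V^{(n)}$ be the variance at time $0$ after starting from zero at time $-n$. Iterating (16) backwards from $\lambda=1$ produces the arguments $e^{-L_k}$. Hence

$$\mathbb E[e^{-V^{(n)}}\mid X]\ \downarrow\ e^{-S}. \tag{17}$$

A larger starting value only decreases the left side.

Suppose $\mathbb P(S<\infty)>0$. Then $\inf_n\mathbb P(V^{(n)}\le R)>0$ for some $R$. Since $F$ does not depend on the previous return, (9) shows that $y_*$ does not escape. So (II) holds and $(V^{(n)})$ is tight. By (17), $\mathbb E[\mathbf 1_{\{S=\infty\}}e^{-V^{(n)}}]\to0$, and tightness forces $S<\infty$ almost surely.

If instead $S=\infty$ almost surely, (17) shows that the variance tends to infinity in probability. This is incompatible with the convergence in case (II). Hence (I) holds, and no stationary solution exists.

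Finally, the $k$th term of $S$ is at most

$$\gamma_{-k}s_{-k}e^{-L_k}\le\bar v_{-k}\exp\Big(-\sum_{i<k}K_{-i}\Big).$$

If $\mathbb E\log^+\bar v_0<\infty$, then $k^{-1}\log^+\bar v_{-k}\to0$ almost surely. The ergodic theorem then shows that these terms are summable. ∎

For part (b), we first treat independent parameters. Below, $C$ denotes finite constants that do not depend on $z$, $u$ or $h$.

**Lemma 2.** *Let $(K_t,s_t,\gamma_t)$ be any i.i.d. triples of positive random variables, and define $S$, $\Gamma$ and $\Theta$ as in Section 4. Then $\mathbb P(S<\infty)>0$ if and only if $\mathbb E\,\Theta(\log\Gamma)<\infty$. Moreover,*

$$\Theta(z)\le\Theta(z+h)\le C(\Theta(z)+h),\qquad z\in\mathbb R,\ h\ge0. \tag{18}$$

*Proof.* Relabel the index $-k$ as $k$. Then $(L_k)$ is an increasing Markov chain whose update is monotone in the state. Let

$$M(z)=\sum_{k\ge0}\mathbb P(L_k<z)$$

be the mean time it takes to reach $[z,\infty)$. We use the elementary bounds $\Theta\ge1$, $m(u/2)\le2m(u)$, and $m(u)\ge m(1)/u$ for $u\ge1$.

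**Step 1: reduction to $M$.** Let $\mathcal E$ be an independent standard exponential variable, and put $\Lambda=\log(\Gamma/\mathcal E)$. Then

$$H(z):=\mathbb P(\Lambda>z)=1-\mathbb E(1+s_0e^{-z})^{-\gamma_0}.$$

If $\eta_k$ is the $k$th term of $S$, then $1-e^{-\eta_k}$ has conditional mean $H(L_k)$ given the earlier triples. By the conditional Borel–Cantelli lemma for bounded nonnegative variables, almost surely

$$S<\infty\iff J:=\sum_{k\ge0}H(L_k)<\infty.$$

For $a,b>0$, let $\sigma$ be the first index at which the partial sum of $J$ exceeds $b$. On $\{\sigma<\infty\}=\{J>b\}$, we have $J\le b+\sum_{k\ge\sigma}H(L_k)$. From time $\sigma$ onward, the chain dominates a copy restarted from zero with the same later triples. Since $H$ is nonincreasing,

$$\mathbb P(J>a+b)\le\mathbb P(J>a)\,\mathbb P(J>b).$$

Therefore $\mathbb P(J<\infty)>0$ if and only if $\mathbb EJ<\infty$. By Tonelli's theorem, $\mathbb EJ=\mathbb EM(\Lambda)$.

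**Step 2: lower bound on $M$.** For $k\ge1$, (5) gives

$$L_k\le\sum_{i<k}K_i+\log\Big(1+\sum_{i<k}s_i\Big)\le\sum_{i<k}(K_i+1)+\max_{i<k}\log^+s_i.$$

Hence, for every $u\ge1$,

$$\mathbb P(L_k\ge z)\le k\,\mathbb E\Big[1\wedge\frac{K_0+1}u\Big]+k\,q(z-u)\le Ck\big(m(u)+q(z-u)\big).$$

Sum $\mathbb P(L_k<z)$ over those $k$ for which the right side is at most $1/2$, and take the supremum over $u$. This gives $\Theta(z)\le C(1+M(z))$.

**Step 3: upper bound on $M$.** Apply Wald's identity to the variables $K_i\wedge u$. The mean number of steps until their sum reaches $u$ is at most $2/m(u)$. Since $L_{i+1}\ge L_i+K_i$,

$$M(z+u)\le M(z)+2/m(u),\qquad u>0. \tag{19}$$

Also $L_{i+1}\ge\log^+s_i$, so $M(z)\le1/q(z)$. Consequently,

$$M(z)\le\frac1{q(z-u)}+\frac2{m(u)}.$$

Take the smallest $u\in\{1,2,4,\dots\}$ with $q(z-u)\ge m(u)$. It exists because $q(z-u)=1$ for $u\ge z$. Then $M(z)\le3/m(u)$.

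If $u=1$, this is at most $C\Theta(z)$. Otherwise, minimality of $u$ gives

$$1/\Theta(z)\le m(u/2)+q(z-u/2)\le2m(u/2)\le4m(u),$$

and so $M(z)\le12\,\Theta(z)$.

Thus $1+M$ and $\Theta$ are comparable up to constants. The first inequality in (18) follows from (6), and the second from (19) with $u=1+h$. Since $\mathbb E|\log\mathcal E|<\infty$, (18) shows that $\mathbb EM(\Lambda)<\infty$ if and only if $\mathbb E\,\Theta(\log\Gamma)<\infty$. ∎

*Proof of Proposition 5(b).* Read backwards from time zero, the RLM consists of i.i.d. blocks. Each has a parameter drawn from $\nu$ and an independent geometric length $N\ge1$ with mean $1/\alpha$. A block is one variance transition over time $N\Delta$, with triple

$$\hat K=NK,\qquad\hat s=s\,\frac{1-e^{-NK}}{1-e^{-K}}\in[s,Ns],\qquad\hat\gamma=\gamma.$$

By (17) along the block ends, $S$ equals the series (5) formed from these i.i.d. triples. Denote the corresponding quantities by hats. By part (a) and Lemma 2, a stationary solution exists if and only if $\mathbb E\,\hat\Theta(\log\hat\Gamma)<\infty$.

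It remains to remove the hats. Since $\hat m\ge m$ and $\hat q\ge q$, we have $\hat\Theta\le\Theta$. Conversely, for $u\ge2$,

$$\hat m(u/2)+\hat q(z-u/2)\le\frac2\alpha m(u)+q(z-u)+\frac{2\,\mathbb E\log N}u\le C\big(m(u)+q(z-u)\big).$$

The values $1\le u<2$ contribute at most $1/m(2)$ to the supremum in (6). Hence $\Theta\le C\hat\Theta$.

Finally, we may couple $\Gamma$ and $\hat\Gamma$ so that $\Gamma\le\hat\Gamma\le N\Gamma$. By (18) and $\mathbb E\log N<\infty$, the condition with hats is equivalent to (7). ∎

*Verification of the example in Section 4.* Here $m(u)\asymp1/u$ for $u\ge1$, and $q(z)\asymp z^{-r}$. For large $z$, the denominator in (6) is at least $m(z)+q(z)$ when $u\le z$, and at least one otherwise. The choice $u=z/2$ attains this order. Hence $\Theta(z)\asymp z^{\min(1,r)}$.

Put $b=\mathbb E[\Gamma\mid X_0]=\bar v_0(1-e^{-K})$. Markov's inequality gives

$$\mathbb P(\Gamma>e^z)\le\mathbb P(b>e^{z/2})+e^{-z/2}\le Cz^{-p}.$$

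For the reverse bound, fix $\xi_*$ with $\nu(\xi\le\xi_*)>0$. On $\{\xi_0\le\xi_*,\ b>2e^z\}$, the shape $\gamma_0=b/s_0$ exceeds $8$ for large $z$. On this event, Chebyshev's inequality gives $\mathbb P(\Gamma\ge b/2\mid X_0)\ge1/2$.

Thus $\mathbb P(\log\Gamma>z)\asymp z^{-p}$, and (7) holds exactly when $p>\min(1,r)$. Since $B_0$ stochastically dominates $\Gamma$, we also have $\mathbb E\log^+B_0=\infty$ for $p\le1$. ∎
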